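# The Limits of Hard Instances for Greedy Concave Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fahrbach, Liaee, and Zadimoghaddam motivate relax-and-round for concave coverage with multi-coverage instances that hold the greedy algorithm near $1-1/e$. We determine how far such instances extend. First, we prove that the worst-case ratio of greedy equals $1-1/e$ if and only if rescalings of the reward converge to $\min(x,1)$. Second, we find the exact ratio for every isoelastic reward $x^{1-\gamma}$ with $0<\gamma<1$: it is $(1-e^{-\kappa})/\kappa$, where $\kappa=2-2^{1-\gamma}$. For $\sqrt x$ this is $0.7568\ldots$, within $0.017$ of the NP-hardness threshold. Finally, we place the ratio in $[0.775,0.819]$ for $\log(1+x)$ and in $[0.75,0.787]$ for sequential proportional approval voting. All results are for a cardinality constraint, and the guarantees for these specific rewards hold against the LP optimum.

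## 1 Introduction

Concave coverage objectives are used to select training data [9] and to elect committees [5]. In both settings, a standard method is the greedy algorithm, whose classical guarantee is $1-1/e$ [10]. Relax-and-round has better guarantees, and Fahrbach, Liaee, and Zadimoghaddam [7] recently made it much faster. To know how much it gains over greedy, we need the true worst case of greedy for the reward in use.

**Definition 1.1 (Concave coverage).** A *reward* is a concave nondecreasing function $\varphi:\mathbb Z_{\ge0}\to\mathbb R_{\ge0}$ with $\varphi(0)=0<\varphi(1)$. An input consists of a bipartite graph $(L,R,E)$, weights $w_j\ge0$ for $j\in R$, and a budget $1\le k\le|L|$. Let OPT be the maximum over $S\subseteq L$ with $|S|\le k$ of
$$C(S):=\sum_{j\in R}w_j\,\varphi(|S\cap N(j)|).$$

**Definition 1.2.** Starting from $S_0=\varnothing$, greedy forms $S_t$ by adding a node $i_t\in L\setminus S_{t-1}$ of largest marginal gain. The *greedy ratio* $\rho_\varphi$ is the infimum of $C(S_k)/\mathrm{OPT}$ over all inputs with $\mathrm{OPT}>0$ and all ways of breaking ties.

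The benchmark is the Poisson concavity ratio $\alpha_\varphi:=\inf_{x\in\mathbb Z_{\ge1}}\mathbb E[\varphi(\mathrm{Pois}(x))]/\varphi(x)$.

**Theorem 1.3 (Barman, Fawzi, and Fermé [1]).** *Relax-and-round achieves ratio $\alpha_\varphi$ in polynomial time. If $\varphi(x)=o(x)$, then achieving $\alpha_\varphi+\varepsilon$ is NP-hard for every constant $\varepsilon>0$.*

Fahrbach et al. prove two results about greedy. It attains a $1-1/e$ fraction of the LP optimum [7, Lemma 4.2], and for $\varphi(x)=\min(x,c)$ there are inputs where its ratio is $1-1/e+O(1/c)$ [7, Theorem 6.1]. They also evaluate $\alpha_\varphi$ for logarithmic, piecewise linear, and isoelastic rewards. We ask how far the two greedy results can be improved, both for these families and in general.

**Table 1.** Worst-case ratios, where $\Phi(\kappa):=(1-e^{-\kappa})/\kappa$, $\Phi(0):=1$, and $H_x:=\sum_{i=1}^x1/i$.

| Reward | Previous greedy guarantee | $\rho_\varphi$ (this paper) | $\alpha_\varphi$ |
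|---|---|---|---|
| $x^{1-\gamma}$ | $1-1/e$ | $\Phi(2-2^{1-\gamma})$ | $\frac1e\sum_{n\ge1}n^{1-\gamma}/n!$ |
| $\sqrt x$ | $1-1/e$ | $0.7568\ldots$ | $0.7731\ldots$ |
| $\log(1+x)$ | $1-1/e$ | in $[0.775,0.819]$ | $0.8272\ldots$ |
| $H_x$ | $1-1/e$ | in $[0.75,0.787]$ | $0.7965\ldots$ |
| $\beta x+(1-\beta)\min(x,c)$ | $\Phi(1-\beta)$ [4] | $\Phi(1-\beta)$ | $1-(1-\beta)c^ce^{-c}/c!$ |

### 1.1 Our contributions

- *All rewards on which greedy is stuck.* We define a defect $d_\varphi$ that measures how far $\varphi$ is from multi-coverage at its closest scale, and prove
$$1-1/e+\Omega(d_\varphi)\le\rho_\varphi\le1-1/e+O(\sqrt{d_\varphi})$$
with absolute constants (Theorem 5.4). The upper bound comes from a new family of hard instances. The lower bound shows that no construction reaches $1-1/e$ unless $d_\varphi=0$.

- *Exact ratios.* We determine $\rho_\varphi$ for isoelastic rewards (Theorem 5.1) and two-piece linear rewards (Theorem 5.2). The guarantees hold against the LP optimum, so they are the best possible form of [7, Lemma 4.2] for these families.

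- *Logarithmic rewards.* Greedy attains $0.775$ of the LP optimum for $\log(1+x)$ and $3/4$ of it for $H_x$ (Theorem 5.3). With the latter reward, greedy is sequential proportional approval voting (PAV). We do not determine these two ratios exactly.

By Theorem 1.3, unless P = NP, no polynomial-time algorithm raises the worst-case ratio of greedy by $0.017$ for $\sqrt x$, by $0.053$ for $\log(1+x)$, or by $0.047$ for $H_x$.

### 1.2 Related work

**Submodular maximization.** Conforti and Cornuéjols [4] prove that greedy achieves $\Phi(\kappa)$ on functions of total curvature $\kappa$. When the slopes of $\varphi$ tend to zero, the total curvature of $C$ can be arbitrarily close to $1$, so their bound gives only $1-1/e$. Sharpness [12] and curvature along the greedy trajectory [3] give refinements that depend on the input. Our bounds depend only on the reward. To our knowledge, they are the first worst-case guarantees above $1-1/e$ for greedy in the first four rows of Table 1.

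**Concave coverage.** Barman, Fawzi, Ghoshal, and Gürpınar [2] observe that duplicating sets holds greedy to $1-1/e$ for multi-coverage. Dudycz, Manurangsi, Marcinkowski, and Sornat [5] show that greedy falls short of $\alpha_\varphi$ for PAV and related rules. Our warm-up instance (Lemma 3.1) is of the standard kind used in [2, 4, 5], and we claim no novelty for it. The new fact is that it is the worst case for isoelastic rewards.

**Techniques.** Our lower bounds use dual fitting [8] and reduce to one inequality per right node, as in the price-of-anarchy analysis of Paccagnan and Marden [11]. The idea of accounting separately for optimal nodes that greedy has already selected is from [4]. The parameter in Theorem 4.3 is related to the elasticity of $\varphi$, and a similar quantity governs online greedy algorithms in the work of Eghbali and Fazel [6].

## 2 Preliminaries

**Notation.** Logarithms are natural, and $[q]:=\{1,\dots,q\}$. Rewards are specified at integers and interpolated linearly. The slopes $\delta_r:=\varphi(r)-\varphi(r-1)$ are nonnegative and nonincreasing. For every integer $n\ge0$ and real $y\ge0$, concavity gives
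$$\varphi(y)\le\varphi(n)+(y-n)\delta_{n+1}.\tag{1}$$
Multiplying $\varphi$ or the weights by a positive constant changes no ratio. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

**LP relaxation.** A vector $\mathbf x\in[0,1]^L$ is *feasible* if $\sum_ix_i=k$. Let $y_j:=\sum_{i\in N(j)}x_i$ and $C(\mathbf x):=\sum_jw_j\varphi(y_j)$. A feasible maximizer $\mathbf x^*$ satisfies $C(\mathbf x^*)\ge\mathrm{OPT}$.

## 3 Hard instances

Both constructions in this section work for every tie-breaking rule.

### 3.1 Warm-up: Weighted grids

**Lemma 3.1.** *Let $c\in\mathbb Z_{\ge1}$. If $\varphi(x)=x$ on $[0,c]$ and $\kappa:=1-\delta_{c+1}>0$, then $\rho_\varphi\le\Phi(\kappa)$.*

*Proof.* Let $q\ge2$ and $W_g=\frac{1+\varepsilon}q(1-\kappa/q)^{g-1}$ for $g\in[q]$. Take $\varepsilon>0$ small enough that $W_{q+1}:=1-\sum_{g\le q}W_g>0$. The right nodes form a grid $[q+1]\times[q]$, and each node in row $g$ has weight $W_g/q$. The left nodes are $c$ copies of each column and $c$ copies of each of the first $q$ rows. With $k=qc$, the columns give $\mathrm{OPT}\ge c$.

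Suppose greedy has selected all copies of the rows before $g$, fewer than $c$ copies of row $g$, and nothing else. A copy of row $g'\ge g$ gains $W_{g'}$, while a column gains
$$\frac1q\Big(1-\kappa\sum_{g'<g}W_{g'}\Big)\le\frac1q(1-\kappa/q)^{g-1}<W_g.$$
Thus greedy selects the rows in order and obtains $c(1+\varepsilon)(1-(1-\kappa/q)^q)/\kappa$. Let $\varepsilon\to0$ and then $q\to\infty$. ∎

### 3.2 Rewards close to multi-coverage

The grid needs a reward that is exactly linear up to $c$. The next definition asks only that $\varphi$ be small up to some $u$, nearly linear from $u$ to $c$, and nearly flat from $c$ to $2c$.

**Definition 3.2.** The *multi-coverage defect* of $\varphi$ is
$$d_\varphi:=\inf_{u\in\mathbb Z_{\ge0},\,c\in\mathbb Z_{\ge1}}\frac{\varphi(u)+\big[\varphi(u)+c\,\delta_{u+1}-\varphi(c)\big]+\big[\varphi(2c)-\varphi(c)\big]}{\varphi(c)}.$$

The three terms in the numerator are nonnegative, the second by (1). Taking $(u,c)=(0,1)$ shows that $d_\varphi\le1$.

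**Theorem 3.3.** *Every reward satisfies $\rho_\varphi\le1-1/e+O(\sqrt{d_\varphi})$.*

*Proof sketch.* We add $u$ nodes that cover everything, which removes the steep initial part of $\varphi$. Greedy will not select copies of a row once their gain starts to collapse, so we provide slightly fewer than $c-u$ of them. The copies of the next row then carry this row past $c$, each covering only a small part of it. Appendix A gives the full proof.

## 4 Lower bounding the greedy value

We compare greedy with a feasible $\mathbf x$. The main difficulty is that greedy may select nodes in the support of $\mathbf x$, which are then unavailable. We handle this with a clock that compares the remaining budget to the remaining mass of $\mathbf x$.

### 4.1 A change of time

Let $g_t:=C(S_t)-C(S_{t-1})$, $z_t:=x_{i_t}$, and $K_t:=\sum_{i\notin S_t}x_i\ge k-t$. Define
$$s_t:=1-\frac{k-t}{K_t}\quad(0\le t<k),\qquad s_k:=1.$$
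For $s\in[0,1]$, let $S(s):=\{i_t:t\in[k],\ s_t\le s\}$ and
$$M(s):=\sum_{i\notin S(s)}x_i\big(C(S(s)\cup\{i\})-C(S(s))\big).$$

**Lemma 4.1.** *We have $0=s_0\le\dots\le s_k=1$. For every nondecreasing $\lambda:[0,1]\to\mathbb R_{\ge0}$,*
$$C(S_k)\ge\int_0^1\lambda(s)M(s)\,ds+\sum_{t=1}^k\big[1-\lambda(s_t)+z_t(1-s_t)\lambda(s_t)\big]g_t.\tag{2}$$

*Proof.* Each $s_t$ lies in $[0,1]$. Since $K_t(1-s_t)=k-t$ and $K_{t-1}=K_t+z_t$,
$$K_{t-1}(s_t-s_{t-1})=1-z_t(1-s_t)\ge0.$$
On $[s_{t-1},s_t)$ we have $S(s)=S_{t-1}$, so the greedy choice gives $M(s)\le K_{t-1}g_t$. Therefore,
$$\int_{s_{t-1}}^{s_t}\lambda M\le\lambda(s_t)\big(1-z_t(1-s_t)\big)g_t.$$
Sum over $t$ and use $C(S_k)=\sum_tg_t$. ∎

### 4.2 Charging the right nodes

A *history* consists of times $0\le\tau_1\le\dots\le\tau_T\le1$, masses $\zeta_1,\dots,\zeta_T\in[0,1]$, and a number $y\ge\sum_r\zeta_r$. Write $n(s):=|\{r:\tau_r\le s\}|$ and $b_r:=y-\sum_{i\le r}\zeta_i$. The *charge* of the history is
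$$Q_\lambda:=\int_0^1\lambda(s)\,b_{n(s)}\,\delta_{n(s)+1}\,ds+\sum_{r=1}^T\big[1-\lambda(\tau_r)+\zeta_r(1-\tau_r)\lambda(\tau_r)\big]\delta_r.$$

**Corollary 4.2.** *Let $\lambda$ be as in Lemma 4.1. If $Q_\lambda\ge\rho\,\varphi(y)$ for every history, then $C(S_k)\ge\rho\,C(\mathbf x^*)$ on every input.*

*Proof.* Take $\mathbf x=\mathbf x^*$. Give $j\in R$ the history with $y=y_j$ and $(\tau_r,\zeta_r)=(s_t,z_t)$, where $i_t$ is the $r$th neighbor of $j$ that greedy selects. The right-hand side of (2) is the $w$-weighted sum of these charges. ∎

Our first application uses an exponential $\lambda$. Define
$$\kappa_\varphi:=\sup_{a,n\in\mathbb Z,\ 1\le a\le n}\frac{2\,(\varphi(a)-a\,\delta_{n+1})}{\varphi(a)+\varphi(n)}\in[0,1].$$
Unlike total curvature, this parameter can stay below $1$ when the slopes tend to zero.

**Theorem 4.3.** *For every reward and every input, $C(S_k)\ge\Phi(\kappa_\varphi)\,C(\mathbf x^*)$.*

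*Proof.* Let $\kappa=\kappa_\varphi$ and $\lambda(s)=e^{\kappa(s-1)}$. Then $1-\lambda(\tau)=\kappa\int_\tau^1\lambda$. The inequality $v/(e^v-1)\ge1-v/2$, applied at $v=\kappa(1-\tau)$, gives $(1-\tau)\lambda(\tau)\ge(1-\kappa/2)\int_\tau^1\lambda$. Hence $Q_\lambda\ge\int_0^1\lambda(s)J_{n(s)}\,ds$, where
$$J_n:=y\,\delta_{n+1}+\kappa\varphi(n)+\sum_{r\le n}\zeta_r\big((1-\kappa/2)\delta_r-\delta_{n+1}\big).$$
The coefficient of $\zeta_r$ is nonincreasing in $r$. The negative coefficients are thus those with $a<r\le n$, for some $0\le a\le n$. Using (1) and then the definition of $\kappa_\varphi$,
$$\begin{aligned}J_n&\ge(y-n+a)\delta_{n+1}+\kappa\varphi(n)+(1-\kappa/2)(\varphi(n)-\varphi(a))\\&\ge\varphi(y)+a\,\delta_{n+1}-\varphi(a)+\tfrac\kappa2(\varphi(a)+\varphi(n))\\&\ge\varphi(y).\end{aligned}$$
The last step is immediate when $a=0$. Since $\int_0^1\lambda=\Phi(\kappa)$, Corollary 4.2 completes the proof. ∎

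## 5 Approximation ratios

We now treat the three families from [7], followed by general rewards. Appendix B contains the deferred proofs.

### 5.1 Isoelastic, piecewise linear, and logarithmic rewards

**Theorem 5.1.** *Let $\gamma\in(0,1)$ and $\varphi(x)=x^{1-\gamma}$. Then $\rho_\varphi=\Phi(2-2^{1-\gamma})$, and $C(S_k)\ge\rho_\varphi C(\mathbf x^*)$ on every input.*

*Proof sketch.* The supremum defining $\kappa_\varphi$ is attained at $a=n=1$, so Theorem 4.3 matches Lemma 3.1 with $c=1$. See Appendix B.1.

**Theorem 5.2.** *Let $c\in\mathbb Z_{\ge1}$, $\beta\in[0,1)$, and $\varphi(x)=\beta x+(1-\beta)\min(x,c)$. Then $\rho_\varphi=\Phi(1-\beta)$, and $C(S_k)\ge\rho_\varphi C(\mathbf x^*)$ on every input.*

*Proof.* We have $a\,\delta_{n+1}\ge\beta a\ge\beta\varphi(a)$, so $\kappa_\varphi\le1-\beta$. Apply Theorem 4.3 and Lemma 3.1. ∎

With OPT in place of $C(\mathbf x^*)$, the guarantee in Theorem 5.2 is due to [4].

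For logarithmic rewards, letting $a=n\to\infty$ gives $\kappa_\varphi=1$. Theorem 4.3 then yields only $1-1/e$, so we need a different $\lambda$.

**Theorem 5.3.** *If $\varphi(x)=\log(1+x)$, then $C(S_k)\ge0.775\,C(\mathbf x^*)$ on every input, and $\rho_\varphi<0.819$. If $\varphi(x)=H_x$, then $C(S_k)\ge\frac34C(\mathbf x^*)$ on every input, and $\rho_\varphi<0.787$.*

*Proof sketch.* A right node with large $y$ either yields much of its value early or keeps the marginal gains large. To exploit this, we let $\lambda$ grow like $s^{1/4}$ at first and exponentially afterward. A potential function then bounds the charge by a series that depends only on $y$. See Appendix B.2.

### 5.2 Putting everything together

**Theorem 5.4.** *Every reward satisfies*
$$1-1/e+\Omega(d_\varphi)\le\rho_\varphi\le1-1/e+O(\sqrt{d_\varphi}).$$

*Proof sketch.* The upper bound is Theorem 3.3. If greedy ends within $\varepsilon$ of $1-1/e$, then three choices of $\lambda$ in (2) show that its value grows gradually and that (1) is nearly tight on average. Averaging gives a right node whose history certifies $d_\varphi=O(\varepsilon)$. See Appendix B.3.

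**Corollary 5.5.**

1. *$\rho_\varphi=1-1/e$ if and only if there are positive integers $c_1,c_2,\dots$ such that $\varphi(c_ix)/\varphi(c_i)\to\min(x,1)$ for all $x\ge0$.*
2. *Suppose $\varphi(2x)/\varphi(x)$ converges as $x\to\infty$, as it does for every bounded reward. Then $\rho_\varphi>1-1/e$ unless $\varphi$ is a multiple of $\min(x,c)$ for an integer $c$.*
3. *For every integer $K\ge1$, some strictly increasing reward agrees with $\log(1+x)$ on $\{0,\dots,K\}$ and has $\rho_\varphi=1-1/e$.*

Part 3 shows that the guarantee in Theorem 5.3 cannot be deduced from finitely many values of the reward.

## A Analysis for Section 3

*Proof of Theorem 3.3.* We show that $\rho_\varphi\le1-1/e+O(\eta)$ for every $\eta>\sqrt{d_\varphi}$. We may assume that $\eta$ is below a small absolute constant. Choose $(u,c)$ whose quotient in Definition 3.2 is at most $\eta^2$, and scale so that $\varphi(c)=c$. Then $u<c$, and
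$$u\le\varphi(u)\le\eta^2c,\qquad\delta_{u+1}\le1+\eta^2,\qquad\varphi(2c)\le(1+\eta^2)c.$$

**Setup.** Let $m=\lfloor\eta c\rfloor$ and $\ell=c-m-u\ge(1-2\eta)c$. Note that $\eta c<m+1\le c$ and $2m/\ell\le3\eta$. By (1), $\varphi(c-m-1)\le c-m-1+2\eta^2c$. Concavity now gives
$$\delta_{c-m}\ge\frac{\varphi(c)-\varphi(c-m-1)}{m+1}\ge1-2\eta,\qquad\delta_{c+m+1}\le\frac{\varphi(2c)-\varphi(c)}{m+1}\le\eta.$$
Set $\xi=6\eta$, $p=\lceil(1+20\eta)/\xi\rceil$, $k=pc$, and $q=\lceil k/\ell\rceil$. Then $q\xi=1+O(\eta)$, so $(1-\xi)^q=1/e+O(\eta)\ge1/3$.

**Construction.** Let $W_g=\xi(1-\xi)^{g-1}$ for $g\in[q]$ and $W_{q+1}=(1-\xi)^q$. These weights sum to $1$. The right nodes are the triples $(g,a,i)\in[q+1]\times[p]\times\mathbb Z_\ell$. Such a node lies in row $g$ and column $a$, and has weight $W_g/(p\ell)$. There are three kinds of left nodes:

- $u$ *universal nodes*, each covering all of $R$;
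- $c$ copies of each column;
- a *decoy* $D_{g,i}$ for each $g\in[q]$ and $i\in\mathbb Z_\ell$. It covers row $g$. If $g>1$, it also covers $(g-1,a,i+t)$ for all $a\in[p]$ and $1\le t\le2m$.

The columns give $\mathrm{OPT}\ge c$.

**Greedy sets.** Greedy first selects the universal nodes, because during these steps all right nodes have the same positive slope and every other left node misses some weight. We claim that it then selects decoys in order of $g$.

Suppose it has selected the universal nodes, all decoys of rows before $g$, fewer than $\ell$ decoys of row $g$, and nothing else. Every right node is covered at least $u$ times. Nodes in rows up to $g-2$ are covered $u+\ell+2m=c+m$ times, and nodes in row $g$ at most $c-m-1$ times.

A remaining decoy of row $g$ therefore gains at least $(1-2\eta)W_g$. A decoy of a later row gains at most
$$(1+\eta^2)(1-\xi+3\eta)W_g<(1-2\eta)W_g.$$
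The rows from $g-1$ onward have total weight at most $(1-\xi)^{g-2}$. Using $(1-\xi)^{g-1}\ge1/3$, a column gains at most
$$\frac{(1+\eta^2)(1-\xi)^{g-2}+\eta}{p}\le\frac{(1+10\eta)(1-\xi)^{g-1}}p\le\frac{1+10\eta}{1+20\eta}\,W_g<(1-2\eta)W_g.$$
This proves the claim.

Since there are $q\ell\ge k$ decoys, greedy never selects a column. It covers the first $q$ rows at most $2c$ times and the last row $u$ times. Thus
$$C(S_k)\le\big(1-(1-\xi)^q\big)\varphi(2c)+\varphi(u)\le\big(1-1/e+O(\eta)\big)c.\qquad∎$$

## B Analysis for Section 5

### B.1 Proof of Theorem 5.1

Let $p=1-\gamma$ and $\kappa=2-2^p=1-\delta_2$. By Lemma 3.1 and Theorem 4.3, it suffices to prove $\kappa_\varphi\le\kappa$. This is equivalent to
$$a\,\delta_{n+1}+(1-2^{-\gamma})n^p\ge2^{-\gamma}a^p\qquad(1\le a\le n).\tag{3}$$
Equality holds for $n=1$.

For $n\ge2$, let $m=5n/4\ge n+1/2$. Convexity of $t^{-\gamma}$ gives
$$\delta_{n+1}=\int_n^{n+1}p\,t^{-\gamma}\,dt\ge p\,m^{-\gamma}.$$
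Let $X$ have density $2t^{-2}$ on $[1,2]$, so that $\mathbb E[\log X]=1-\log2$. By Jensen's inequality,
$$1-2^{-\gamma}=\frac\gamma2\,\mathbb E[X^p]\ge\frac\gamma2\Big(\frac e2\Big)^p\ge\frac\gamma2\Big(\frac54\Big)^p.$$
By these bounds and weighted AM–GM, the left-hand side of (3) is at least
$$p\cdot a\,m^{-\gamma}+\gamma\cdot\frac{m^p}2\ge(a\,m^{-\gamma})^p\Big(\frac{m^p}2\Big)^\gamma=2^{-\gamma}a^p.\qquad∎$$

### B.2 Proof of Theorem 5.3

Let $\kappa=1-\delta_2/\delta_1$. We treat both rewards together, with
$$(\kappa,\sigma,\rho)=\begin{cases}(2-\log_23,\ 3/2,\ 0.775)&\text{for }\log(1+x),\\(1/2,\ 1,\ 0.75)&\text{for }H_x.\end{cases}$$
Lemma 3.1, applied to $\varphi/\delta_1$ with $c=1$, gives the upper bounds $\Phi(\kappa)=0.8184\ldots$ and $0.7869\ldots$.

For both rewards, $(r+\sigma-1)\delta_r$ is nonincreasing with limit $1$. For the logarithm, this follows from
$$(r+\tfrac12)\log(1+1/r)=\sum_{i\ge0}\frac{(2r+1)^{-2i}}{2i+1}.$$
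Also, $r\delta_r$ is nondecreasing, so $1-\delta_{r+1}/\delta_r\le1/3<\kappa$ for $r\ge2$. Hence, for all $r\ge1$,
$$\delta_r\ge\frac1{r+\sigma-1},\qquad\frac1{r+\sigma}\le1-\frac{\delta_{r+1}}{\delta_r}\le\kappa.\tag{4}$$

**The multiplier.** Define
$$\lambda(s)=\begin{cases}e^{1/4-\kappa}(4\kappa s)^{1/4}&\text{if }s\le1/(4\kappa),\\e^{\kappa(s-1)}&\text{otherwise,}\end{cases}\qquad\Lambda(\tau)=\int_0^\tau\lambda.$$
Then $\lambda'/\lambda=\max(\kappa,1/(4s))$ and $\Lambda(1)=(1-\frac45e^{1/4-\kappa})/\kappa$. This equals $0.7751\ldots$ and $0.7539\ldots$ in the two cases, so $\Lambda(1)\ge\rho$.

By Corollary 4.2, it suffices to prove $Q_\lambda\ge\rho\varphi(y)$ for every history. Fix the times and an integer $m\ge0$. The difference $Q_\lambda-\rho\varphi(y)$ is affine on the polytope
$$\Big\{(y,\zeta):m\le y\le m+1,\ 0\le\zeta_r\le1,\ \sum_r\zeta_r\le y\Big\}.$$
This is an integral box cut by one constraint with coefficients $\pm1$, so its vertices are integral. We may therefore assume that $y$ and all $\zeta_r$ are integers. The case $y=0$ is trivial.

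**Splitting the charge.** Extend the history by $\tau_r=1$ and $\zeta_r=0$ for $r>T$. Let $\theta_r=b_r(1-\delta_{r+1}/\delta_r)$. Since $b_{r-1}\delta_r-b_r\delta_{r+1}=\delta_r(\zeta_r+\theta_r)$ and $\delta_r\to0$, we have
$$b_n\delta_{n+1}=\sum_{r>n}\delta_r(\zeta_r+\theta_r).$$
The integral in $Q_\lambda$ thus equals $\sum_r\Lambda(\tau_r)\delta_r(\zeta_r+\theta_r)$. Using $\lambda(1)=1$ and collecting terms,
$$Q_\lambda\ge\sum_{r\ge1}\delta_r\big[(1-\zeta_r)P_0(\theta_r)+\zeta_rP_1(\theta_r)\big],\tag{5}$$
where
$$P_0(x):=\min_{\tau\in[0,1]}\{1-\lambda(\tau)+x\Lambda(\tau)\},\qquad P_1(x):=\min_{\tau\in[0,1]}\{1-\tau\lambda(\tau)+(1+x)\Lambda(\tau)\}.$$
Both functions are nondecreasing.

The expression defining $P_0$ has $\tau$-derivative $\lambda(\tau)(x-\max(\kappa,1/(4\tau)))$. It is minimized at $\tau=1$ if $x\le\kappa$ and at $\tau=1/(4x)$ otherwise. The expression defining $P_1$ has derivative $\lambda(\tau)(x-\max(\kappa\tau,1/4))$, whose sign can only change from positive to negative. It is therefore minimized at an endpoint. We obtain
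$$P_0(x)=\begin{cases}\Lambda(1)x&\text{if }x\le\kappa,\\1-B_\kappa x^{-1/4}&\text{if }x\ge\kappa,\end{cases}\qquad P_1(x)=\min\{1,(1+x)\Lambda(1)\},$$
where $B_\kappa=\frac45e^{1/4-\kappa}\kappa^{1/4}$ equals $0.5444\ldots$ and $0.5239\ldots$ in the two cases.

If $y=1$, then $\theta_r\le\kappa$ by (4), and $\theta_r=0$ whenever $\zeta_r=1$. So (5) gives
$$Q_\lambda\ge\Lambda(1)\sum_r\delta_r(\zeta_r+\theta_r)=\Lambda(1)\delta_1\ge\rho\varphi(1).$$
From now on, assume $y\ge2$.

**A potential function.** Let $B=0.64^{1/4}/1.64=0.54538\ldots>B_\kappa$, and define
$$h(x)=\begin{cases}3x/4&\text{if }0\le x\le1/3,\\x/(1+x)&\text{if }1/3\le x\le0.64,\\1-Bx^{-1/4}&\text{if }x\ge0.64.\end{cases}$$
This function is continuous, increasing, and concave. Thus $f(x):=h(x)/x$ is nonincreasing, with $f(0):=3/4$. Because $x^{1/4}/(1+x)$ decreases for $x\ge1/3$, on that range $h(x)=\min\{x/(1+x),\,1-Bx^{-1/4}\}$. Together with $\Lambda(1)\ge3/4$ and $\kappa>1/3$, this gives
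$$P_0(x)\ge xf(x),\qquad P_1(x)\ge(1+x)f(x)\qquad(x\ge0).$$
Let $v_r=b_r/(r+\sigma)$, which is at most $\theta_r$ by (4). Then (5) implies
$$Q_\lambda\ge\sum_{r\ge1}\delta_r(v_r+\zeta_r)f(v_r).\tag{6}$$

Define $U_r(b):=\sum_{i\ge r}\delta_i\,h(b/(i+\sigma))$. By (4), $U_r(b)\le\frac34b\,\delta_r$, which tends to zero. Write $h'$ for the right derivative. Concavity and (4) give
$$\begin{aligned}U_r(b_{r-1})-U_r(b_r)&\le\zeta_r\sum_{i\ge r}(\delta_i-\delta_{i+1})\,h'\Big(\frac{b_r}{i+\sigma}\Big)\\&\le\zeta_r\int_0^{\delta_r}h'\Big(\frac{v_rt}{\delta_r}\Big)dt=\zeta_r\delta_rf(v_r).\end{aligned}$$
For the second inequality, note that $(i+\sigma)\delta_i$ is nonincreasing, so $b_r/(i+\sigma)\ge v_rt/\delta_r$ for $t\in[\delta_{i+1},\delta_i]$.

We also have $U_r(b_r)-U_{r+1}(b_r)=\delta_rv_rf(v_r)$. The $r$th term of (6) is therefore at least $U_r(b_{r-1})-U_{r+1}(b_r)$. Telescoping gives $Q_\lambda\ge U_1(y)$.

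**Evaluating the series.** Let $F(x)=\int_0^xf$. By (4) and the monotonicity of $f$,
$$\delta_i\,h\Big(\frac y{i+\sigma}\Big)\ge\Big(\frac y{i+\sigma-1}-\frac y{i+\sigma}\Big)f\Big(\frac y{i+\sigma}\Big)\ge F\Big(\frac y{i+\sigma-1}\Big)-F\Big(\frac y{i+\sigma}\Big).$$
Applying this for $i\ge4$ yields
$$Q_\lambda\ge V(y):=\sum_{i=1}^3\delta_i\,h\Big(\frac y{i+\sigma}\Big)+F\Big(\frac y{3+\sigma}\Big).$$
Direct integration gives
$$F(x)=\begin{cases}\frac14+\log\big(\frac34(1+x)\big)&\text{if }1/3\le x\le0.64,\\\log x+4Bx^{-1/4}-A&\text{if }x\ge0.64,\end{cases}$$
where $A=\frac4{1.64}-\frac14+\log\frac{0.64}{1.23}=1.53572\ldots$. For $y\ge3$, every argument in $V(y)$ exceeds $0.64$, so
$$V(y)=\log y+B\Big[4(3+\sigma)^{1/4}-\sum_{i=1}^3\delta_i(i+\sigma)^{1/4}\Big]y^{-1/4}+\varphi(3)-\log(3+\sigma)-A.$$
The bracket equals $3.9807\ldots$ and $3.3382\ldots$ in the two cases. Hence, for $y\ge3$,
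$$V(y)\ge\begin{cases}\log y+2.17y^{-1/4}-1.654&\text{for }\log(1+x),\\\log y+1.82y^{-1/4}-1.089&\text{for }H_x.\end{cases}\tag{7}$$
The following table settles $y\le4$. It rounds $V(y)$ down and $\rho\varphi(y)$ up.

| $y$ | $V(y)$ for $\log(1+x)$ | $0.775\log(1+y)$ | $V(y)$ for $H_x$ | $0.75H_y$ |
|---|---|---|---|---|
| 2 | 0.859 | 0.852 | 1.131 | 1.125 |
| 3 | 1.094 | 1.075 | 1.393 | 1.375 |
| 4 | 1.267 | 1.248 | 1.584 | 1.563 |

For $y\ge5$, let $t=y^{-1/4}\le t_0:=5^{-1/4}$. Since $H_y-\log y$ decreases, $\frac34H_y\le\frac34\log y+0.506$. For the harmonic reward, (7) then gives
$$V(y)-\tfrac34H_y\ge-\log t+1.82t-1.595\ge1+\log1.82-1.595>0.$$
For the logarithmic reward, $\log(1+y)\le\log y+1/y$ gives
$$V(y)-0.775\log(1+y)\ge D(t):=-0.9\log t+2.17t-0.775t^4-1.654.$$
The concave function $tD'(t)=2.17t-3.1t^4-0.9$ is maximized at $t^3=0.175$, where it is less than $0.011$. It is negative on $(0,1/2]$. Since $D(t_0)>0.004$, every $0<t\le t_0$ satisfies
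$$D(t)\ge0.004-0.011\log(2t_0)>0.\qquad∎$$

### B.3 Proof of Theorem 5.4

It remains to prove the lower bound. Consider an input scaled so that $\mathrm{OPT}=1$, and suppose $C(S_k)\le1-1/e+\varepsilon$ with $\varepsilon>0$. We show that $d_\varphi=O(\varepsilon)$, which suffices because $\rho_\varphi\ge1-1/e$. Since $d_\varphi\le1$, we may assume $\varepsilon\le1/1400$.

Let $\mathbf x$ be the indicator vector of an optimal set of size $k$, so that each $y_j$ is an integer. Write $n_j(s)=|S(s)\cap N(j)|$, and define
$$G(s)=C(S(s)),\qquad Z(s)=\sum_{t:\,s_t\le s}z_tg_t,$$
$$e_j(s)=\varphi(n_j(s))+y_j\,\delta_{n_j(s)+1}-\varphi(y_j),\qquad\Gamma(s)=\sum_jw_je_j(s).$$
We use three facts:
$$e_j(s)\ge n_j(s)\,\delta_{n_j(s)+1},\qquad G+M\ge1,\qquad\Gamma\le G+M-1+Z.$$
The first is (1). The second follows from (1) because the unselected neighbors of $j$ have $\mathbf x$-mass at least $y_j-n_j(s)$. The third holds because each selected neighbor of $j$ gained at least $w_j\delta_{n_j(s)+1}$ from $j$.

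**Three multipliers.** Taking $\lambda(s)=e^{s-1}$ in (2) gives $C(S_k)\ge\int_0^1\lambda\,(G+M)+e^{-1}\int_0^1Z$. Therefore,
$$\int_0^1\Gamma\le3\varepsilon.\tag{8}$$
Taking $\lambda(s)=e^{s-1}$ for $s>a$ and $\lambda(s)=0$ otherwise gives
$$C(S_k)\ge e^{a-1}G(a)+\int_a^1\lambda\,(G+M)\ge e^{a-1}G(a)+1-e^{a-1}.$$
So for every $a\in[0,1]$,
$$G(a)\le1-e^{-a}+e\varepsilon\le a+3\varepsilon.\tag{9}$$
Finally, $\lambda=1$ gives $C(S_k)\ge\int_0^1M\ge1-\int_0^1G$. Thus $\int_0^1G\ge0.36$.

**Finding a right node.** By (8), there are times $a_0\in[0,\varepsilon]$, $a_1\in[0,0.1]$, and $a_2\in[0.9,1]$ with
$$\Gamma(a_0)\le3,\qquad\Gamma(a_1)\le30\varepsilon,\qquad\Gamma(a_2)\le30\varepsilon.$$
By (9), $G(a_0)\le4\varepsilon$ and $G(a_1)\le0.11$. Since $G$ is nondecreasing and at most $0.64$, we have $0.36\le0.9\,G(a_2)+0.064$. It follows that $G(a_2)-G(a_1)\ge0.2$.

Set $X_j=\varphi(n_j(a_0))+\varepsilon e_j(a_0)+e_j(a_1)+e_j(a_2)$. Then $\sum_jw_jX_j\le67\varepsilon$ and $\sum_jw_j\varphi(y_j)=1$. Hence some $j$ satisfies
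$$\varphi(v)-\varphi(u)>0.1\,\varphi(y)+\frac X{700\varepsilon},\tag{10}$$
where $(u_0,u,v)=(n_j(a_0),n_j(a_1),n_j(a_2))$, $y=y_j$, and $X=X_j$. Since $\varphi(v)\le\varphi(y)+X$ and $1400\varepsilon\le1$, this implies
$$\varphi(u)+\frac X{1400\varepsilon}<0.9\,\varphi(y).$$
In particular, $y\ge1$. Rescale so that $\varphi(y)=1$. Then $X\le1400\varepsilon\le1$ and $\varphi(u)\le0.9$, so $0.1\le y\,\delta_{u+1}\le2$.

**Bounding the defect.** We bound the three terms of Definition 3.2 at $(u,c)=(u,y)$.

- From $u\,\delta_{u+1}\le X$ we get $u\le10Xy$. Also, $y\,\delta_{u_0+1}\le1+X/\varepsilon\le1401$. By (1), $\varphi(u)\le\varphi(u_0)+u\,\delta_{u_0+1}=O(X)$.
- The second term is $e_j(a_1)\le X$.
- By (1) and (10), $v\,\delta_{u+1}\ge0.1$, so $y\le20v$. Since $v\,\delta_{v+1}\le X$, another use of (1) gives $\varphi(2y)\le\varphi(v)+2y\,\delta_{v+1}\le1+41X$.

Thus $d_\varphi=O(X)=O(\varepsilon)$. ∎

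### B.4 Proof of Corollary 5.5

By Theorem 5.4, $\rho_\varphi=1-1/e$ if and only if $d_\varphi=0$.

**Part 1.** Suppose $(u,c)$ has quotient $d$ in Definition 3.2. By (1) and concavity, $\varphi(cx)/\varphi(c)$ lies in $[x,x+2d]$ for $x\le1$ and in $[1,1+dx]$ for $x\ge1$. So $d_\varphi=0$ gives the required sequence.

Conversely, given such a sequence, fix $\varepsilon\in(0,1)$ and let $u_i=\lfloor\varepsilon c_i\rfloor$. Concavity gives $\delta_{u_i+1}\le\varphi(\varepsilon c_i)/(\varepsilon c_i)$. The quotient at $(u_i,c_i)$ is therefore at most $2\varepsilon+o(1)$, and $d_\varphi=0$.

**Part 2.** Suppose $\rho_\varphi=1-1/e$, and take the sequence from Part 1. The ratio $\varphi(2x)/\varphi(x)$ tends to $2$ along $x=c_i/2$ and to $1$ along $x=c_i$. Since this ratio converges as $x\to\infty$, the sequence $c_i$ is bounded. Some value $c$ then occurs infinitely often, so $\varphi(cx)=\varphi(c)\min(x,1)$.

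**Part 3.** Let $c_0=K$. For $i\ge1$, extend the reward with slope $\delta_K/i!$ on $[c_{i-1},c_i]$, where the integer $c_i>c_{i-1}$ is large enough that $\varphi(c_{i-1})\le\varphi(c_i)/i$. At $(u,c)=(c_{i-1},c_i)$, the second term in Definition 3.2 equals $u\,\delta_{u+1}\le\varphi(u)$. The third is at most $c\,\delta_c/(i+1)\le\varphi(c)/i$. Hence $d_\varphi\le3/i$ for every $i$, so $d_\varphi=0$. ∎
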